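# A Square-Root Lag Law for Sparse Point Process Regression under Stimulus-Driven Plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak a receptive field coefficient can be and still be detected from a spike train, when the other coefficients change in response to past stimuli and spikes. The model is a logistic point process with $M$ parameters, driven by the lags of a bounded independent stimulus. The parameter vector is $L$-sparse, its norm and the log-odds of spiking are bounded, and each entry moves by at most $\eta=N^{-3/2}$ per bin. The recording has length $T\ge 2N$, and $L$ and $N/L$ are assumed to exceed fixed powers of $\log(MT)$. We prove that the minimax detection limit for a constant coefficient at lag $m$ is, up to logarithmic factors,
$$T^{-1/2}+\eta L\sqrt{\min(m,N)}.$$
The second term disappears if the covariates are independent or if the plasticity ignores the data. For the current value of a changing coefficient, $T$ is replaced by $N$. In this model, a filter memory quadratic in $L$ is therefore necessary to resolve single coefficients at long lags at the noise level, while a nearly linear memory suffices for the $\ell_2$ guarantee. For binary stimuli, a fixed lag, $L=M\to\infty$ and long subexponential recordings, we also find the exact constant.

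## I. Introduction

Receptive fields of sensory neurons change during an experiment [2], and the stimulus used to measure them may itself drive the change. A guarantee for an adaptive filter should then allow the parameters to depend on past data. When each covariate vector is drawn afresh, martingale arguments absorb this dependence. When the covariates are lags of one stimulus, all but one entry of the next covariate vector is already part of the past.

Sheikhattar, Fritz, Shamma and Babadi [1] estimate sparse receptive fields by $\ell_1$-regularized logistic regression with a forgetting factor $\beta$. For a constant $L$-sparse parameter in dimension $M$, they obtain an $\ell_2$ error of order $\sqrt{(1-\beta)L\log M}$ once the memory $1/(1-\beta)$ is of order $L^2\log M$. They attribute the extra factor $L$ to the shift structure of the covariates. They also attach de-sparsified confidence intervals [3] to individual time-varying coefficients. For constant parameters, the restricted isometry theorem of Krahmer, Mendelson and Rauhut [4] shows that shifted covariates are well conditioned with nearly linear memory. This leaves open whether the shift structure has a real cost when the parameters move.

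The closest lower bounds concern static regression. Cai and Guo [5] show that a confidence interval for one coefficient from $n$ samples pays an extra $L\log M/n$ when the covariance of the design is unknown, but not when it is known. Chen, Li, Tian and Zhu [6] show that variable selection needs order $L^2$ samples when both the signal and the noise may be chosen after seeing the whole design. Both effects vanish with enough data. For time-varying filters, limits on identifiability go back to Kailath [7], and are stated in terms of filter length and bandwidth of variation.

In this paper the stimulus law is known, the spiking noise is not adversarial, and the parameters see only the past. A simple example shows that an obstruction remains. Let the stimulus $s_t$ take the values $\pm1$, fix a lag $m\ge1$, and give each lag $j$ in a set $J$ of $L$ other positive lags the coefficient $\theta_{t,j}=\frac\eta2s_{t-m}s_{t-j}$. These coefficients are determined before time $t$ and move by at most $\eta$ per bin. Yet
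$$\sum_{j\in J}\theta_{t,j}s_{t-j}=\frac{\eta L}{2}\,s_{t-m},\tag{1}$$
so the neuron behaves exactly as if it had a constant coefficient at lag $m$.

We determine how large such a false coefficient can be. Under the assumptions of Section II, and with $L$ and $N/L$ at least polylogarithmic, the answer is $\eta L\sqrt{\min(m,N)}$ up to logarithmic factors. Here $N=\eta^{-2/3}$ is the memory at which drift and noise balance. The lower bound applies to every method, including methods that use the whole recording offline. It is matched by the spike-triggered average at short lags and by a de-sparsified variant of the estimator of [1] at long lags.

Section II defines the model, Section III states the results, and Section IV applies them to filter memory and confidence intervals. Section V lists the remaining gaps. The proofs are in Appendices A–C.

## II. Preliminaries and Problem Definition

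The data consist of a stimulus $(s_t)_{t\le T}$ and spikes $n_1,\dots,n_T\in\{0,1\}$. The covariate and parameter vectors are
$$\mathbf x_t=[1,s_t,\dots,s_{t-M+2}]',\qquad \boldsymbol\omega_t=[\mu_t,\theta_{t,0},\dots,\theta_{t,M-2}]'.$$
We write $\mathbf e_m$ for the unit vector at lag $m$, and call $z_t=\langle\boldsymbol\omega_t,\mathbf x_t\rangle$ the *drive*.

Let $\mathcal F_t$ be generated by the stimulus and spikes up to time $t$, together with a random seed independent of the stimulus. A *plasticity rule* specifies each $\boldsymbol\omega_t$ as an $\mathcal F_{t-1}$-measurable vector. Given $\mathcal F_{t-1}$ and the whole stimulus, $n_t$ is Bernoulli with mean
$$\phi(z_t),\qquad \phi(z):=e^z/(1+e^z).\tag{2}$$
This is the observation model of [1] with windows of one bin.

Fix constants $B,R\ge1$, and integers $L\le M$ and $N\le T/2$. We assume:

1) The $s_t$ are independent, with mean zero, variance one and $|s_t|\le B$.

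2) Each $\boldsymbol\omega_t$ has at most $L$ nonzero entries, $\|\boldsymbol\omega_t\|_2\le R$, and $|z_t|\le R$.

3) $\|\boldsymbol\omega_{t+1}-\boldsymbol\omega_t\|_\infty\le\eta:=N^{-3/2}$.

A rule that satisfies 2) and 3) almost surely is *admissible*. The bound on the drive keeps the spiking probability away from 0 and 1, as in [1]. By 3), a coefficient moves by at most $N^{-1/2}$ in $N$ bins, which is the noise level of $N$ observations. Put
$$\Lambda:=\log(MT),\qquad b_m:=\eta L\sqrt{\min(m,N)}.\tag{3}$$
Note that $b_m\le L/N$. The letters $c,C$ denote positive constants that depend only on $B$ and $R$ and may change between occurrences.

We consider two testing problems at lag $m$:

- In the *constant* problem, $\theta_{t,m}=\vartheta$ for all $t$, and we test $\vartheta=0$ against $|\vartheta|\ge\varepsilon$.
- In the *tracking* problem, we test $\theta_{T,m}=0$ against $|\theta_{T,m}|\ge\varepsilon$.

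Each hypothesis consists of all admissible rules that satisfy it almost surely. *The problem is to find the detection limits $\varepsilon_m^{\rm const}$ and $\varepsilon_m^{\rm track}$, defined as the infimum of the $\varepsilon$ for which some test errs with probability at most $1/4$ under every rule in either hypothesis.*

## III. Main Results

We first construct two indistinguishable rules. We then give statistics that match the resulting bound, and finally compute the constant at fixed lags.

### A. The Lower Bound

**Theorem 1.** *Suppose that $L\ge C\Lambda$, $N\ge CL\Lambda$ and $1\le m\le M-2$. Let $\boldsymbol\omega^*$ have at most $L/2$ nonzero entries and $\|\boldsymbol\omega^*\|_1\le R/(2B)$. For every*
$$|\varepsilon|\le c\,b_m/\Lambda^2$$
*there are two admissible rules with the following properties.*

- *At all times, $\theta_{t,m}=\theta_m^*$ under the first rule and $\theta_{t,m}=\theta^*_m+\varepsilon$ under the second.*
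- *Under both rules, every other coefficient stays within $N^{-1/2}$ of its value in $\boldsymbol\omega^*$.*
- *The two laws of the data are within total variation distance $(MT)^{-2}$.*

*Proof:* See Appendix A.

**Remarks.** First, the length of the recording enters only through $\Lambda$. Within the stated range, a polynomially longer recording changes the bound only by a constant factor, although the coefficient of interest never moves.

Second, the construction works around any background field $\boldsymbol\omega^*$ of the stated size, including one with a low baseline rate if $R$ is large. The rules do not use the spikes.

Third, the form of $b_m$ has a simple interpretation. An update made now can be correlated with $s_{t-m}$ for the next $m$ bins, and a sum of $m$ products $s_{t-m}s_{t-j}$ has size $\sqrt m$. Each of $L$ coefficients can thus contribute $\eta\sqrt m$. A coefficient that grows for more than $N$ bins rises above the noise and can be estimated, which explains the saturation.

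### B. A Matching Upper Bound

Let $\psi$ be the twice differentiable function that equals $\log(1+e^z)$ on $[-R,R]$ and is quadratic on either side. Then $\psi'=\phi$ on $[-R,R]$, and $\psi''$ is Lipschitz with values in $[c,1/4]$. With $\beta=1-1/N$ and $\gamma=C_\gamma\sqrt{N\Lambda}$ for a large constant $C_\gamma$, let
$$\widehat{\boldsymbol\omega}_u=\arg\max_{\boldsymbol\omega}\Big\{\sum_{t=1}^u\beta^{u-t}\big[n_t\langle\boldsymbol\omega,\mathbf x_t\rangle-\psi(\langle\boldsymbol\omega,\mathbf x_t\rangle)\big]-\gamma\|\boldsymbol\omega\|_1\Big\},\tag{4}$$
with ties broken by least $\ell_2$ norm. This is the estimator of [1], with the likelihood altered only at drives excluded by assumption 2).

Let $H\le T-N$ be a positive multiple of $N$, and cut the window $\mathcal W=(T-H,T]$ into blocks $(u,u+N]$. On such a block put $\widetilde{\boldsymbol\omega}_t=\widehat{\boldsymbol\omega}_u$ and $\tilde z_t=\langle\widetilde{\boldsymbol\omega}_t,\mathbf x_t\rangle$. Define
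$$Z_m=\frac1H\sum_{t\in\mathcal W}s_{t-m}\times\begin{cases}n_t,&m\le N,\\[1mm] \tilde\theta_{t,m}s_{t-m}+\dfrac{n_t-\psi'(\tilde z_t)}{\psi''(\tilde z_t)},&m>N.\end{cases}\tag{5}$$
The first case is the spike-triggered average. The second is a de-sparsifying step [3] with inverse-variance weights, as used in [8].

**Theorem 2.** *Suppose that $N\ge CL\Lambda^4$. Under every admissible rule, the following hold with probability at least $1-(MT)^{-2}$.*

*(a) For all $N\le u\le T$, $\ \|\widehat{\boldsymbol\omega}_u-\boldsymbol\omega_u\|_2\le C\sqrt{(1-\beta)L\Lambda}$.*

*(b) For every lag $m$ there are random weights $0\le\pi_t\le C$, with average at least $c$ over $\mathcal W$, such that*
$$\Big|Z_m-\frac1H\sum_{t\in\mathcal W}\pi_t\theta_{t,m}\Big|\le C\Lambda^3\big(H^{-1/2}+b_m\big).\tag{6}$$

*Moreover, the spike-triggered average satisfies (b) at every lag, without the term $b_m$, in each of two cases:*

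- *the rule depends only on the seed;*
- *the entries $s_{t-j}$ of the covariate vectors are replaced by independent variables that obey assumption 1), with $\mathbf x_t$ revealed at time $t$.*

*Proof:* See Appendix B.

**Corollary 1.** *If $L\ge C\Lambda$ and $N\ge CL\Lambda^4$, then at every lag $m$,*
$$c\big(T^{-1/2}+\Lambda^{-2}b_m\big)\le\varepsilon_m^{\rm const}\le C\Lambda^3\big(T^{-1/2}+b_m\big).\tag{7}$$
*The same bounds hold for $\varepsilon_m^{\rm track}$ with $N^{-1/2}$ in place of $T^{-1/2}$.*

*Proof:* For the upper bounds, reject when $|Z_m|$ exceeds a constant multiple of the right side of (6). In the constant problem take the largest allowed $H$, which is at least $T/3$. In the tracking problem take $H=N$, so that $|\theta_{t,m}-\theta_{T,m}|\le N^{-1/2}$ on $\mathcal W$.

Theorem 1 with $\boldsymbol\omega^*=0$ gives the term $b_m$ in both lower bounds. For the other term, compare $\boldsymbol\omega_t\equiv0$ with $T^{-1/2}\mathbf e_m$, or with a linear ramp from $0$ to $N^{-1/2}\mathbf e_m$ over the last $N$ bins. Changing a drive by $d$ costs at most $d^2/8$ in Kullback–Leibler divergence. The total divergence is thus at most $1/8$, and Pinsker's inequality bounds the total variation by $1/4$. ∎

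### C. The Exact Constant at a Fixed Lag

**Theorem 3.** *Let the stimulus be uniform on $\{\pm1\}$, and fix $m\ge1$. Let $L=M\to\infty$ with $\Lambda=o(M)$, $M\Lambda^4=o(N)$ and $N^3/M^2=o(T)$. Then*
$$\varepsilon_m^{\rm const}=(2+o(1))\,\kappa_m\,\eta M,\qquad \kappa_m:=\mathbb E|s_1+\dots+s_m|.$$

*Proof:* See Appendix C.

**Remarks.** The last hypothesis says that $T^{-1/2}$ is negligible compared with $\eta M$. Since $\kappa_m\sim\sqrt{2m/\pi}$, the square-root law holds here without logarithmic factors. The extremal rule is of Hebbian type. Apart from small corrections, each coefficient moves at full speed in the direction of the correlation between its own next $m$ inputs and those of lag $m$.

## IV. Applications

### A. The Memory of an Adaptive Filter

A filter with memory $N=1/(1-\beta)$ has noise level $N^{-1/2}$. By Corollary 1, the coefficient at lag $m$ can be detected at this level, up to logarithmic factors, exactly when $b_m\lesssim N^{-1/2}$. This condition is equivalent to
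$$\frac1{1-\beta}\gtrsim L\min\big(L,\sqrt m\big).$$
At lags $m\ge L^2$ it is the quadratic condition of [1]. Theorem 2(a) shows that the $\ell_2$ guarantee extends to all admissible rules with nearly linear memory. The factor $L$ is therefore a real cost for coordinatewise inference. By the last part of Theorem 2, it arises only when shifted covariates and data-driven plasticity occur together.

For example, take $N=L^{3/2}$, $M=L^2$, $m\ge N$ and $T=L^{10}$. Up to logarithms, a constant coefficient of size $L^{-5}$ is detectable if the plasticity ignores the data. If the plasticity may follow the stimulus, at the same speed, the limit is $L^{-1/2}$.

### B. Confidence Intervals

Under the hypotheses of Theorem 1, suppose that an interval covers a constant coefficient at lag $m$ with probability $0.95$ under every admissible rule. Under the first rule of that theorem, it contains both $\theta_m^*$ and $\theta_m^*+\varepsilon$ with probability at least $0.9-(MT)^{-2}$. Its length is then at least $cb_m/\Lambda^2$.

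Hence intervals of the nominal width $O(\sqrt{1-\beta})$, for any forgetting factor $\beta$, cannot be uniformly valid once $1-\beta\ll b_m^2/\Lambda^4$. Knowing the stimulus covariance does not help. This does not conflict with the stationary analysis in [1].

## V. Concluding Remarks

We have found the detection limit at every lag under slow causal plasticity, up to a factor $O(\Lambda^5)$, under the hypotheses of Corollary 1. Outside the setting of Theorem 3, the correct logarithmic factors remain open. At short lags, (6) determines a constant coefficient only up to a bounded positive factor, so it does not settle the estimation error of large coefficients. Finally, the bounds are worst-case statements, and we do not claim that cortical neurons follow the extremal rules. They show that narrower error bars require assumptions on the mechanism of plasticity beyond sparsity and slowness.

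## Appendix A: Proof of Theorem 1

On each short block of time we first reproduce $s_{t-m}$ by a dense combination of other lags, computed before the block begins. We then replace the dense coefficients by sparse random ones that the spikes cannot tell apart from them.

The first step adapts the golfing scheme of Gross [9]. The second uses moment matching [10]. The idea that sparse contamination can imitate a small dense shift appears in the estimation of null distributions [11], [12].

Put $\rho=(MT)^{-6}$, $r=\lceil C_1\Lambda\rceil$ for a large constant $C_1$, $G=\lfloor M/(4r)\rfloor$, and
$$\tau=\Big\lfloor\min\Big\{\frac{m+1}2,\ N,\ \frac G{160B^2}\Big\}\Big\rfloor.$$
Since $M\ge L\ge C\Lambda$ and $m<M$, we have $\tau\ge1$ and $\tau\ge c\min(m,N)/\Lambda$. It thus suffices to treat
$$|\varepsilon|\le c_0\,\eta L\sqrt\tau/\Lambda^{3/2}\tag{8}$$
for a small constant $c_0$.

Cut the lags $0,\dots,M-2$ into consecutive intervals of length $G$, numbered from 1. At least $4r-1$ of them are complete. Keep the complete even-numbered ones, and discard the at most two at distance less than $G$ from $m$. Call $r$ of the remaining intervals $J_1,\dots,J_r$, and call their elements *helper lags*. Every helper lag is at least $G\ge2\tau$.

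**Lemma 1.** *Let $I$ be an interval of fewer than $2\tau$ times. There is a vector $\mathbf v$, supported on the helper lags, taking finitely many values and determined by the stimulus before $I$, such that*
$$\|\mathbf v\|_1\le C\sqrt\tau,\qquad\|\mathbf v\|_\infty\le C\Lambda^{3/2}\sqrt\tau/M,\tag{9}$$
*and, with probability at least $1-\rho$,*
$$|\langle\mathbf v,\mathbf x_t\rangle-s_{t-m}|\le\rho\quad\text{for all }t\in I.\tag{10}$$

*Proof:* Let $\mathbf y_0=(s_{t-m})_{t\in I}$ and $\mathbf A_i=(s_{t-j})_{t\in I,j\in J_i}$. All lags involved are at least $|I|$, so these objects are determined before $I$. They use disjoint sets of stimulus samples, so they are independent.

For a fixed vector $\mathbf y$,
$$(\mathbf A_i\mathbf A_i'\mathbf y-G\mathbf y)_t=y_t\sum_{j\in J_i}(s_{t-j}^2-1)+\sum_{u\ne t}y_u\sum_{j\in J_i}s_{t-j}s_{u-j}.$$
Products over distinct unordered pairs of samples are orthonormal, and are orthogonal to the first sum. For fixed $t$, each pair occurs at most twice. Therefore
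$$\mathbb E\|\mathbf y-\mathbf A_i\mathbf A_i'\mathbf y/G\|_2^2\le\frac{B^2+4\tau}G\|\mathbf y\|_2^2\le\frac{\|\mathbf y\|_2^2}{32}.$$

For $i=1,\dots,r$, form $\mathbf v_i=\mathbf A_i'\mathbf y_{i-1}/G$. Accept it if
$$\|\mathbf y_{i-1}-\mathbf A_i\mathbf v_i\|_2\le\tfrac12\|\mathbf y_{i-1}\|_2\quad\text{and}\quad\|\mathbf v_i\|_\infty\le 3B\sqrt\Lambda\,\|\mathbf y_{i-1}\|_2/G.$$
Otherwise reset $\mathbf v_i$ to zero. Put $\mathbf y_i=\mathbf y_{i-1}-\mathbf A_i\mathbf v_i$.

By the inequalities of Markov and Hoeffding, each step is accepted with conditional probability at least $3/4$. So at least $r/2$ steps are accepted, except with probability $e^{-r/8}\le\rho$. In that case $\|\mathbf y_r\|_2\le2^{-r/2}B\sqrt{2\tau}\le\rho/2$.

An accepted step satisfies
$$\|\mathbf v_i\|_2^2=\langle\mathbf y_{i-1},\mathbf A_i\mathbf v_i\rangle/G\le\tfrac32\|\mathbf y_{i-1}\|_2^2/G,$$
so $\|\mathbf v_i\|_1\le2\|\mathbf y_{i-1}\|_2$. Let $\mathbf v$ equal $\mathbf v_i$ on $J_i$. The residual halves at each accepted step, which gives (9). Finally, round the entries toward zero to multiples of $\rho/(2BM)$. This preserves (9) and changes each inner product by at most $\rho/2$. ∎

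**Lemma 2.** *Let $a>0$, $|h|\le a$ and $K\ge1$. There are random variables $U,V$ such that $V$ is symmetric, $U$ and $V+h$ have the same first $K$ moments, $|U|,|V|,|V+h|\le3a$, and*
$$\mathbb P(U\ne0),\ \mathbb P(V\neq0)\le2K|h|/a.$$

*Proof:* Let $P$ be a polynomial of degree at most $K$ with $|P|\le1$ on $[-a,a]$. Bernstein's inequality $|P'(x)|\le K/\sqrt{a^2-x^2}$ gives $|P(h)-P(0)|\le2K|h|/a$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $[-a,a]$, of norm at most $2K|h|/a$, with $\int P\,d\nu=P(h)-P(0)$ for all $P$ of degree at most $K$. Taking $P=1$ shows that $\nu_+$ and $\nu_-$ have the same mass $q$.

Let $\tilde\nu$ be the image of $\nu_-$ under $w\mapsto2h-w$. The laws
$$U\sim\frac{\delta_0+\nu_++\tilde\nu}{1+2q},\qquad V+h\sim\frac{\delta_h+\nu_-+\tilde\nu}{1+2q}$$
have all the stated properties. ∎

**Lemma 3.** *Let $\zeta_t,c_t$ be real numbers with $\sum_tc_t^2\le S^2$. Let $Q_w$ be the law of independent spikes with means $\phi(\zeta_t+c_tw)$. If $W_0,W_1$ are bounded by $1/(2S)$ and have the same first $K$ moments, then the mixtures $\mathbb EQ_{W_0}$ and $\mathbb EQ_{W_1}$ are within total variation distance $3\cdot2^{-K}$.*

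*Proof:* For real $x$ and $|y|\le1$ we have $|1+e^{x+iy}|\ge(1+e^x)\cos(y/2)$. Hence
$$|\phi(x+iy)|+|1-\phi(x+iy)|\le1/\cos(y/2)\le e^{y^2/4}.$$
For any event $E$, the function $w\mapsto Q_w(E)$ is therefore analytic on $|w|\le1/S$ and bounded there by $e^{1/4}$. By Cauchy's estimates, on $|w|\le1/(2S)$ it is within $e^{1/4}2^{-K}$ of its Taylor polynomial of degree $K$. That polynomial has the same mean at $W_0$ and $W_1$. ∎

**The two rules.** For $0\le k\le\lceil T/\tau\rceil$, let $\chi_k(t)=(1-|t-k\tau|/\tau)_+$ and $I_k=\{1\le t\le T:\chi_k(t)>0\}$. The $\chi_k$ sum to one on $[1,T]$, and at most two are nonzero at any time. Let $\mathbf v^k$ be the vector of Lemma 1 for $I_k$. Call the stimulus *good* if (10) holds on all blocks. This fails with probability at most $(T+1)\rho$.

Put $a=\eta\tau/(12B)$, $K=\lceil\log_2(1/\rho)\rceil$ and $\mathbf h^k=\varepsilon\mathbf v^k$. By (8), (9) and $L\le M$, a small enough $c_0$ ensures
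$$\|\mathbf h^k\|_\infty\le a,\qquad 2K\|\mathbf h^k\|_1/a\le L/50.\tag{11}$$
For each block $k$ and helper lag $j$, use an independent part of the seed to draw $U_j^k$ and $V_j^k$ from Lemma 2 with $h=h_j^k$. All other entries of $\mathbf U^k,\mathbf V^k$ are zero. Define
$$\boldsymbol\omega_t^{(0)}=\boldsymbol\omega^*+\sum_k\chi_k(t)\mathbf U^k,\qquad\boldsymbol\omega_t^{(1)}=\boldsymbol\omega^*+\varepsilon\mathbf e_m+\sum_k\chi_k(t)\mathbf V^k.$$
Both are $\mathcal F_{t-1}$-measurable. Their entries move by at most $6a/\tau\le\eta$ per bin. The helper coefficients stay within $3a\le N^{-1/2}$ of $\boldsymbol\omega^*$.

**Indistinguishability.** Fix a good stimulus. In the first rule, replace the variables $U_j^k$ by $V_j^k+h_j^k$, one at a time. At each replacement, condition on all the other variables and apply Lemma 3 with $c_t=\chi_k(t)s_{t-j}$ and $S=B\sqrt{2\tau}$. The lemma applies because $6aS\le\eta\tau^{3/2}\le1$. All replacements together change the law of the spikes by at most $3M(T+1)\rho$.

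The resulting drive differs from that of the second rule by
$$\varepsilon\sum_k\chi_k(t)\big(\langle\mathbf v^k,\mathbf x_t\rangle-s_{t-m}\big),$$
which is at most $\rho$ in absolute value. This adds at most $T\rho$ to the distance.

**Admissibility.** Replace $\mathbf U^k$ by zero if it has more than $L/5$ nonzero entries, or if $|\langle\mathbf U^k,\mathbf x_t\rangle|>R/8$ for some $t\in I_k$. Do the same for $\mathbf V^k$. These checks involve only helper lags, so they can be made before $I_k$ begins.

The modified rules still satisfy 3). They have at most $L/2+2L/5+1\le L$ nonzero entries. Their drives are at most $R/2+B|\varepsilon|+R/8\le R$, and their norms are at most $R/2+|\varepsilon|+\sqrt{L/N}\le R$. So they are admissible.

It remains to show that modifications are rare given a good stimulus. By (11) and Chernoff's bound, a sparsity check fails with probability at most $(e/10)^{L/5}\le\rho$.

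For the second check, $\langle\mathbf V^k,\mathbf x_t\rangle$ has mean zero, and $\langle\mathbf U^k,\mathbf x_t\rangle$ has mean $\varepsilon\langle\mathbf v^k,\mathbf x_t\rangle$, of size at most $2B|\varepsilon|\le R/16$. Both are sums of independent terms bounded by $3aB$, and by (11) both have variance at most $a^2B^2L$. By Bernstein's tail bound, except with probability $\rho$, each is within
$$Ca(\sqrt{L\Lambda}+\Lambda)\le C\sqrt{L\Lambda/N}\le R/16$$
of its mean.

There are $O(T)$ checks. Adding all the contributions, the two laws of the data are within $CMT\rho\le(MT)^{-2}$. ∎

## Appendix B: Proof of Theorem 2

We use $O((MT)^2)$ events. Constants are chosen so that each fails with probability at most $(MT)^{-10}$, and we work on their intersection. A superscript $\circ$ means that the coefficient at lag $m$ is set to zero. Sums over coordinates include the baseline.

**Proposition 1** ([4, Theorem 4.1]). *Let $\boldsymbol\Phi$ consist of $n$ fixed rows of the $d\times d$ circulant matrix generated by variables that obey assumption 1). Let $2\le k\le d$ and $\delta,\epsilon\in(0,1)$. If*
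$$n\ge C\delta^{-2}k\max\{\log^2k\,\log^2d,\ \log(1/\epsilon)\},$$
*then, with probability at least $1-\epsilon$, every $k$-sparse $\mathbf h$ satisfies $\big|\|\boldsymbol\Phi\mathbf h\|_2^2/n-\|\mathbf h\|_2^2\big|\le\delta\|\mathbf h\|_2^2$.*

For an interval $I\subset(-N,T]$ with $|I|\le N$, let $\mathbf X_I$ have rows $\mathbf x_t'$, $t\in I$. For distinct coordinates $i,j$, the products $x_{t,i}x_{t,j}$ are bounded martingale differences. Azuma's inequality gives
$$\Big|\sum_{t\in I}x_{t,i}x_{t,j}\Big|\le C\sqrt{|I|\Lambda}.\tag{12}$$

Let $N_0=\lceil CL\Lambda^4\rceil\le N$, and suppose that $|I|\ge N_0$. The stimulus columns of $\mathbf X_I$ form a submatrix of a circulant matrix. Apply Proposition 1 with $k=2L$ and $\delta=1/200$, and use (12) for the column of ones. This shows that $\mathbf X_I/\sqrt{|I|}$ has restricted isometry constant at most $1/100$ at order $2L$. Splitting an arbitrary $\mathbf h$ into groups of $L$ entries by decreasing size then gives
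$$\Big|\frac{\|\mathbf X_I\mathbf h\|_2^2}{|I|}-\|\mathbf h\|_2^2\Big|\le\frac1{100}\Big(\|\mathbf h\|_2+\frac{\|\mathbf h\|_1}{\sqrt L}\Big)^2.\tag{13}$$

The increments $\boldsymbol\delta_v=\boldsymbol\omega_{v+1}-\boldsymbol\omega_v$ are $2L$-sparse with entries bounded by $\eta$. Enlarging $I$ if needed, (13) gives $\|\mathbf X_I\boldsymbol\delta_v\|_2^2\le4\eta^2L\max(|I|,N_0)$. If $I\cup\{u\}\subset[1,T]$ has diameter at most $D$, the triangle inequality over the increments yields
$$\sum_{t\in I}\langle\boldsymbol\omega_t-\boldsymbol\omega_u,\mathbf x_t\rangle^2\le4D^2\eta^2L\max(|I|,N_0).\tag{14}$$
The same bound holds for $\boldsymbol\omega^\circ$. Since (13) is uniform in $\mathbf h$, it does not matter how the increments depend on the data.

We also need a variant of the moment inequality of Bousquet, Klochkov and Zhivotovskiy [13]. The proof follows their dyadic telescoping idea.

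**Lemma 4.** *Let $\xi_1,\dots,\xi_n$ obey assumption 1). Let $g_i(\boldsymbol\xi)$ be bounded by $D$ and not depend on $\xi_i$. Suppose that changing $\xi_u$ alone changes $g_i$ by at most $c_{iu}$, where $\sum_uc_{iu}^2\le D^2$. Then, for $p\ge2$,*
$$\Big\|\sum_i\xi_ig_i\Big\|_{L^p}\le CDp\sqrt n\log(2n).$$

*Proof:* Let $E_A$ integrate out the variables indexed by $A$. Let $P_q$ be the average of $E_A$ over a random set $A$ that contains each index independently with probability $q$.

If $f_i$ does not depend on $\xi_i$, then $q\sum_i\xi_iP_qf_i$ is the average over $A$ of $\sum_{i\in A}\xi_iE_Af_i$. Given the variables outside $A$, the latter is a sum of independent centered terms. Its $L^p$ norm is therefore at most $C\sqrt{p|A|}\max_i\|f_i\|_{L^p}$. Averaging over $A$,
$$\Big\|\sum_i\xi_iP_qf_i\Big\|_{L^p}\le C\sqrt{pn/q}\,\max_i\|f_i\|_{L^p}.\tag{15}$$
McDiarmid's inequality gives $\|g_i-E_Ag_i\|_{L^p}\le C(p\sum_{u\in A}c_{iu}^2)^{1/2}$, and hence
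$$\|g_i-P_qg_i\|_{L^p}\le CD\sqrt{pq}.\tag{16}$$

For $q\le1/2$ we have $P_{2q}=P_qP_{q/(1-q)}$. With $l=\lceil\log_2n\rceil$, it follows that
$$g_i=P_1g_i+\sum_{q\in\{2^{-1},\dots,2^{-l}\}}P_q\big(g_i-P_{q/(1-q)}g_i\big)+\big(g_i-P_{2^{-l}}g_i\big).$$
The first term contributes at most $CD\sqrt{pn}$ by (15). Each middle term contributes at most $CDp\sqrt n$ by (15) and (16). The last contributes at most $CD\sqrt{pn}$ by (16) and the triangle inequality. ∎

**Step 1: Part (a).** We follow the standard Lasso argument [14], with an added drift term. Fix $u\ge N$ and put $\mathbf h=\widehat{\boldsymbol\omega}_u-\boldsymbol\omega_u$. By Azuma's inequality,
$$\Big\|\sum_{t\le u}\beta^{u-t}(n_t-\phi(z_t))\mathbf x_t\Big\|_\infty\le\gamma/2.$$
Applying (14) to successive blocks of $N$ bins going back from $u$,
$$\sum_{t\le u}\beta^{u-t}\langle\boldsymbol\omega_t-\boldsymbol\omega_u,\mathbf x_t\rangle^2\le\sum_{k\ge0}4e^{-k}(k+1)^2L\le CL.$$

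Since $\psi'(z_t)=\phi(z_t)$, the quantity $\psi(\zeta)-\psi(z_t)-\phi(z_t)(\zeta-z_t)$ lies between $c(\zeta-z_t)^2$ and $(\zeta-z_t)^2/8$. Also $\|\boldsymbol\omega_u\|_1-\|\widehat{\boldsymbol\omega}_u\|_1\le2\sqrt L\|\mathbf h\|_2-\|\mathbf h\|_1$, and the last $N$ weights are at least $1/e$. Comparing the objective (4) at $\widehat{\boldsymbol\omega}_u$ and $\boldsymbol\omega_u$ therefore gives
$$c\|\mathbf X_{(u-N,u]}\mathbf h\|_2^2+\tfrac\gamma2\|\mathbf h\|_1\le CL+2\gamma\sqrt L\|\mathbf h\|_2.\tag{17}$$

Suppose that $\|\mathbf h\|_2>\sqrt{L\Lambda/N}$. For large $C_\gamma$, the right side of (17) is then at most $3\gamma\sqrt L\|\mathbf h\|_2$. Thus $\|\mathbf h\|_1\le6\sqrt L\|\mathbf h\|_2$, and (13) gives $\|\mathbf X_{(u-N,u]}\mathbf h\|_2^2\ge N\|\mathbf h\|_2^2/2$. In either case, (17) yields
$$\|\mathbf h\|_2\le C\sqrt{L\Lambda/N},\qquad\|\mathbf h\|_1\le CL\sqrt{\Lambda/N}.\tag{18}$$

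**Step 2: Lags $m>N$.** On a block $I=(u,u+N]$ we have $\boldsymbol\omega_t-\widetilde{\boldsymbol\omega}_t=-\mathbf h+\sum_{v=u}^{t-1}\boldsymbol\delta_v$. By (13), (14) and (18),
$$\sum_{t\in I}(z_t-\tilde z_t)^2\le CL\Lambda.\tag{19}$$
Expanding $\phi(z_t)=\psi'(z_t)$ around $\tilde z_t$, the summand in (5) equals
$$s_{t-m}^2\theta_{t,m}+s_{t-m}\frac{n_t-\phi(z_t)}{\psi''(\tilde z_t)}+s_{t-m}\langle\boldsymbol\omega_t^\circ-\widetilde{\boldsymbol\omega}_t^\circ,\mathbf x_t\rangle+O\big((z_t-\tilde z_t)^2\big).$$
The second terms are bounded martingale differences, so their average over $\mathcal W$ is at most $C\sqrt{\Lambda/H}$. By (12), applied to the final segments of $I$, the sum of the third terms over $I$ is at most
$$C\sqrt{N\Lambda}\,\big(\|\mathbf h\|_1+2NL\eta\big)\le CL\Lambda.$$
The fourth terms are controlled by (19). Since $b_m=L/N$, this proves (6) with $\pi_t=s_{t-m}^2$. By Hoeffding's inequality these weights have average at least $1/2$.

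**Step 3: Lags $m\le N$.** Put $z_t^\circ=\langle\boldsymbol\omega_t^\circ,\mathbf x_t\rangle$. By the mean value theorem,
$$s_{t-m}n_t=\pi_t\theta_{t,m}+s_{t-m}(n_t-\phi(z_t))+s_{t-m}\phi(z_t^\circ),\tag{20}$$
where $\pi_t=s_{t-m}^2\phi'(\zeta_t)$ for some $|\zeta_t|\le R+BR$. These weights have the required properties, and Azuma's inequality handles the second term. For $m=0$ the third term is also a martingale difference, and we are done.

Let $m\ge1$. Cut $\mathcal W$ into at most $2H/m$ consecutive blocks of length $m$, the last possibly shorter. On a block $I$ with first element $t_0$, put
$$\bar z_t=\langle\boldsymbol\omega^\circ_{t_0-m},\mathbf x_t\rangle,\qquad d_t=z_t^\circ-\bar z_t.$$
Then $\phi(z_t^\circ)=\phi(\bar z_t)+\phi'(\bar z_t)d_t+O(d_t^2)$.

Condition on $\mathcal F_{t_0-m-1}$ and on all stimulus samples other than $\xi_t:=s_{t-m}$, $t\in I$. This fixes $\boldsymbol\omega_{t_0-m}$ and leaves the law of the $\xi_t$ unchanged. The value $\bar z_t$ does not involve $\xi_t$, and it is affine in the other variables with coefficient vector of norm at most $R$. Lemma 4 therefore applies, with $D=C$, to $g_t=\phi(\bar z_t)$ and to $g_t=x_{t,j}\phi'(\bar z_t)$ for any coordinate $j\ne m$. We use it with $p=C\Lambda$, followed by Markov's inequality.

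*Zeroth order.* The sum $Y_I=\sum_{t\in I}s_{t-m}\phi(\bar z_t)$ is $\mathcal F_{t_0+m-1}$-measurable and has mean zero given $\mathcal F_{t_0-m-1}$. So the even-numbered blocks form a martingale difference sequence, and so do the odd-numbered ones. For each sequence, Burkholder's inequality gives
$$\Big\|\sum_IY_I\Big\|_{L^p}\le p\Big(\sum_I\|Y_I\|_{L^p}^2\Big)^{1/2}\le C\Lambda^3\sqrt H.$$
These terms contribute at most $C\Lambda^3H^{-1/2}$ to $Z_m$.

*First order.* Writing $d_t$ in terms of increments,
$$\sum_{t\in I}s_{t-m}\phi'(\bar z_t)d_t=\sum_{v\ge t_0-m}\ \sum_{j\ne m}\delta_{v,j}\sum_{t\in I,\,t>v}s_{t-m}x_{t,j}\phi'(\bar z_t).$$
All the innermost sums are at most $C\Lambda^2\sqrt m$ in absolute value. Fewer than $2m$ values of $v$ occur, and $\|\boldsymbol\delta_v\|_1\le2L\eta$. The contribution to $Z_m$ is thus at most $C\Lambda^2\eta L\sqrt m=C\Lambda^2b_m$.

*Second order.* By (14) with $D=2m$, the contribution is at most
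$$Cm\eta^2L(m+N_0)\le Cb_m\big(\eta m^{3/2}+\Lambda^4b_m\big)\le Cb_m.$$
This proves (6).

**Step 4: The two special cases.** The decomposition (20) is valid at every lag. If the rule depends only on the seed, condition on the seed and on the samples other than $s_{t-m}$, $t\in\mathcal W$. Lemma 4 with $g_t=\phi(z_t^\circ)$ then bounds the average of the third terms by $C\Lambda^2H^{-1/2}$. If the covariates are independent, the third terms $x_{t,m}\phi(z_t^\circ)$ are bounded martingale differences, and Azuma's inequality applies. ∎

## Appendix C: Proof of Theorem 3

In this appendix constants may depend on $m$. The hypotheses give $\eta M\to0$ and $T^{-1/2}=o(\eta M)$. For a coordinate $j\ne m$, put $\xi_{t,j}=s_{t-m}x_{t,j}$. For fixed $j$ these are independent uniform signs, because each contains a sample absent from the earlier ones. Write $[y]_A$ for $y$ clipped to $[-A,A]$.

**Lower bound.** Fix $\alpha\in(0,1)$ and a large integer $D$, and let $J=\{2m+D,\dots,M-2\}$. For $j\in J$, with $\operatorname{sgn}0=0$, define
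$$\sigma_{t,j}=\operatorname{sgn}(\xi_{t,j}+\dots+\xi_{t+m-1,j}),\qquad f_{t,j}=\frac1D\sum_{i=1}^D\big[\sigma_{t-i+1,j}+\dots+\sigma_{t,j}\big]_{\alpha D}.$$
Both are $\mathcal F_{t-1}$-measurable. From $t$ to $t+1$, $D$ partial sums (one of them previously empty) gain one term, and one clipped sum is dropped. Hence $|f_{t+1,j}-f_{t,j}|\le1+\alpha$.

By symmetry, $\mathbb E\sigma_{u,j}\xi_{t,j}$ equals $\kappa_m/m$ for $t-m<u\le t$, and it vanishes for earlier $u$. So for $i\ge m$, the unclipped sum $Y$ of $i$ terms satisfies $\mathbb EY\xi_{t,j}=\kappa_m$. The $\sigma_{u,j}$ are centered, and independent within each residue class of $u$ modulo $m$. Thus $\mathbb EY^4\le CD^2$, and clipping changes $\mathbb EY\xi_{t,j}$ by at most $CD^2/(\alpha D)^3$. It follows that
$$\kappa:=\mathbb Ef_{t,j}\xi_{t,j}\longrightarrow\kappa_m\qquad(D\to\infty).$$

Let $F_t=|J|^{-1}\sum_{j\in J}f_{t,j}\xi_{t,j}$, which is also $\mathcal F_{t-1}$-measurable. Condition on the samples $s_{u-m}$ with $t-D<u<t+m$. The samples $s_{u-j}$ that enter $F_t$ are all older, so the conditional mean of $F_t$ is $\kappa$. Each of them affects at most $D+m$ terms. By McDiarmid's inequality,
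$$\mathbb P\big(|F_t-\kappa|>\alpha\text{ for some }1\le t\le T\big)\le2Te^{-c(\alpha,D)M}\to0.$$

Define $\mathbf w_t$, supported on $J$, and $\varepsilon$ by
$$w_{t,j}=\frac\eta{1+3\alpha}\big(f_{t,j}+[\kappa-F_t]_\alpha\,\xi_{t,j}\big),\qquad\varepsilon=\frac{\eta|J|\kappa}{1+3\alpha}.$$
The entries of $\mathbf w_t$ move by at most $\eta$ per bin, and $\|\mathbf w_t\|_1\le(D+1)\eta M\to0$. So the rules $\mathbf w_t$ and $2\varepsilon\mathbf e_m-\mathbf w_t$ are admissible for large $M$.

When $|F_t-\kappa|\le\alpha$, both rules have drive exactly $\varepsilon s_{t-m}$. The total variation distance between their laws therefore tends to zero, and $\varepsilon_m^{\rm const}\ge2\varepsilon$ for large $M$. Let $M\to\infty$, then $D\to\infty$, then $\alpha\to0$.

**Upper bound.** Take the largest allowed $H$, and put $\tilde z_t^\circ=\langle\widetilde{\boldsymbol\omega}_t^\circ,\mathbf x_t\rangle$. Let $\sum'$ run over $\mathcal W$ with the first $m$ bins of each block of length $N$ omitted. For the remaining times, $\widetilde{\boldsymbol\omega}_t$ is $\mathcal F_{t-m-1}$-measurable. Define
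$$Z=\frac1H{\sum_t}'\frac{s_{t-m}n_t}{\psi''(\tilde z_t^\circ)}.$$

Suppose that $\theta_{t,m}\equiv\vartheta$. Write $z_t=\bar z_t+\vartheta s_{t-m}+d_t$, where now
$$\bar z_t=\langle\boldsymbol\omega_{t-m}^\circ,\mathbf x_t\rangle,\qquad d_t=\langle\boldsymbol\omega_t-\boldsymbol\omega_{t-m},\mathbf x_t\rangle,\qquad|d_t|\le m\eta M.$$
The summand of $Z$ equals
$$s_{t-m}\frac{n_t-\phi(z_t)+\phi(\bar z_t)}{\psi''(\tilde z_t^\circ)}+\pi_t\,(\vartheta+s_{t-m}d_t),\qquad\pi_t=\frac{\phi'(\zeta_t)}{\psi''(\tilde z_t^\circ)},$$
with $\zeta_t$ between $\bar z_t$ and $z_t$. The estimates below are uniform over admissible rules.

The first terms are bounded, $\mathcal F_t$-measurable and centered given $\mathcal F_{t-m-1}$. Terms more than $m$ bins apart are thus uncorrelated, and their average is $O_P(T^{-1/2})=o_P(\eta M)$.

Next, $c\le\pi_t\le C$. Since $\phi'(z_t)=\psi''(z_t)$, we also have
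$$|\pi_t-1|\le C\big(|\vartheta|+|d_t|+|z_t-\tilde z_t|+|\tilde\theta_{t,m}|\big).$$
By (18) and (19), the average of $|\pi_t-1|$ is at most $C|\vartheta|+o_P(1)$.

Finally, expanding $d_t$ in increments,
$$\Big|\sum_{t\in\mathcal W}s_{t-m}d_t\Big|\le\eta\sum_{j\ne m}\ \sum_{v=T-H}^{T-m}\big|\xi_{v+1,j}+\dots+\xi_{v+m,j}\big|+C\eta M.$$
For each $j$, the average over $v$ has mean $\kappa_m$ and variance $O(1/H)$. The right side is therefore $(\kappa_m+o_P(1))\eta MH$. The omitted bins form a fraction $m/N\to0$ of the window.

Combining these estimates, with $\bar\pi=H^{-1}\sum'\pi_t$,
$$|Z-\bar\pi\vartheta|\le\big(\kappa_m+C|\vartheta|+o_P(1)\big)\eta M,\qquad\bar\pi\ge\max\{c,\ 1-C|\vartheta|-o_P(1)\}.$$
Fix $\alpha>0$ and reject when $|Z|>(1+\alpha)\kappa_m\eta M$. If $\vartheta=0$, the rejection probability tends to zero. If $|\vartheta|\ge(2+2\alpha)\kappa_m\eta M$, it tends to one: use $\bar\pi\ge1-o_P(1)$ when $|\vartheta|\le\sqrt{\eta M}$, and $\bar\pi\ge c$ otherwise. Letting $\alpha\to0$ completes the proof. ∎
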